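\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{times}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\net}{\mathcal{G}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\mkloc}{\mathcal{M}_K^{\operatorname{loc}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Minimax Rate for Constrained Covariance Estimation with Adversarial Corruption}
\author{Claude}
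\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ozminkowski, Jiang and Neykov on estimating a Gaussian covariance matrix from $N$ observations, a fraction $\varepsilon$ of which an adversary may replace. The matrix belongs to a star-shaped set $K$ of diameter $d$, with eigenvalues bounded away from zero and infinity. The proof gives the exact order
\[
\inf_{\hat\Sigma}\sup_{\Sigma\in K}\sup_{\mathcal C}\E\|\hat\Sigma(\mathcal C(\tilde X))-\Sigma\|_F^2\asymp(\varepsilon^2\vee\delta^{\star2})\wedge d^2,
\]
where
\[
\delta^\star=\sup\bigl\{\delta\ge0: N\delta^2/\Upsilon^2\le\log\mkloc(\delta,c)\bigr\},
\]
$\mkloc$ is the local packing number, and $\Upsilon>0$ and $c\ge2$ are constants. This removes both the factor $\log^2(1/\varepsilon)$ and the sample size condition from the original theorem, and it holds for all $\varepsilon$ bounded away from $1/2$. The estimator is one tournament of Scheff\'e tests on one net.
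\end{abstract}

\tableofcontents

\section{Introduction}

Structural constraints make a large covariance matrix easier to estimate, and corrupted observations make it harder. This paper concerns the balance between the two when the corruption is adversarial, so that the altered observations may be chosen after the whole sample has been seen.

The clean data are independent vectors
\[
\tilde X_1,\dots,\tilde X_N\sim N(0,\Sigma)
\]
in $\R^n$, and $\Sigma$ lies in a known star-shaped set $K$. (An unknown mean is treated in Remark~\ref{rem:mean}.) Let $\risk$ be the minimax squared Frobenius risk. Ozminkowski, Jiang and Neykov \cite[Theorem 4.1]{OJN} proved that
\begin{equation}\label{eq:OJN}
(\varepsilon^2\vee\delta^{\star2})\wedge d^2\lesssim\risk\lesssim\bigl(\varepsilon^2\log^2(1/\varepsilon)\vee\delta^{\star2}\bigr)\wedge d^2,
\end{equation}
provided that $\varepsilon<1/32$, that $c$ is large, and that $N$ is at least a constant times the largest local entropy of $K$. Their estimator descends an infinite pruned tree of packings. It holds a tournament at every level, using a median test at large scales and the trimmed mean of \cite{LM} at small ones.

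We prove \eqref{eq:OJN}, without the logarithm or the condition on $N$, from two observations. First, a single test works at every scale. To decide between matrices $S$ and $T$, count the observations that are more likely under $T$ than under $S$. Once $\|S-T\|_F$ exceeds a constant times $\varepsilon$, this test has an error exponent of order $N\|S-T\|_F^2$, however far apart the matrices are. Its error probabilities can therefore be summed over a whole net of $K$ at once, and no tree is needed. Second, the test only has to be analyzed when the true matrix is a point of the net. A change of measure transfers the result to every other matrix and gives the expected loss directly. The same inequality proves the entropy lower bound.

\subsection{Related Literature}

\subsubsection{Mean estimation}

The multiscale method of \cite{OJN} comes from Neykov \cite{Ney} and from Prasadan and Neykov \cite{PN}, who introduced it for corrupted data and star-shaped sets. Lemma~\ref{lem:star} below is essentially Lemmas 1.3 and 1.4 of \cite{PN}. Peng and Neykov \cite{PengN} use the tree to treat corruption levels close to $1/2$. Hammami \cite{Ham} studies anisotropic noise and analyzes a minimum-distance estimator on a single net, with a bound in terms of global entropy. Both of these papers obtain corruption lower bounds from a maximal coupling. Our proof of Lemma~\ref{lem:lower2} is the argument by coupling and Markov's inequality found in \cite[Section 5]{Ham}.

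\subsubsection{Covariance estimation}

Chen, Gao and Ren \cite{CGR18} obtained operator norm rates under Huber contamination, together with a general two-point lower bound. Without constraints and with enough data, a corrupted Gaussian can be learned to total variation error $O(\varepsilon)$; see \cite{DKKLMS}. It is thus natural to expect that the logarithm in \eqref{eq:OJN} is unnecessary.

The closest predecessor of our upper bound is another paper of Chen, Gao and Ren \cite{CGR16}. They run Scheff\'e tests on a single net under Huber contamination and bound the total variation loss in terms of local covering numbers. In our model the total variation distance has order $1\wedge\|S-T\|_F$, by results of Barsov and Ul'yanov \cite{BU} and of Devroye, Mehrabian and Reddad \cite{DMR}. Combining these works gives a testing exponent of order $N(1\wedge\|S-T\|_F^2)$. This saturates at constant distance, whereas $d$ and $\delta^\star$ can be of order $\sqrt n$. Theorem~\ref{thm:test} removes the saturation. We do not assume the results of \cite{BU,DMR}: Lemma~\ref{lem:gauss} proves what is needed by a short computation.

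\subsubsection{Relevant results from the uncorrupted regime}

Estimation by testing on a net, with the net counted through local entropy, is due to Le Cam \cite{LeCam} and Birg\'e \cite{Bir83,Bir06}. Our rule for selecting the winner is theirs, and \cite{OJN} uses it at each level of the tree. The test goes back to Yatracos \cite{Yat} and to Devroye and Lugosi \cite{DL}. Lemma~\ref{lem:bin} is a weak form of a bound of Hoeffding \cite[Theorem 1]{Hoe}; see also \cite{KS,BK}. Expressing two densities through their geometric mean and their likelihood ratio is a classical device, used recently in \cite{Kon}.

The change of measure is the Donsker--Varadhan inequality \cite{DV}, and paying for approximation by a Kullback--Leibler divergence is familiar from \cite{BC}. Forms of Fano's inequality that remain useful with only two hypotheses, like the one in our proof of Lemma~\ref{lem:lower1}, appear in \cite{Bir05,GMS}.

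\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the Frobenius norm of a matrix and the Euclidean norm of a vector, and $B(S,r)$ for the closed ball. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The law $P_S=N(0,S)$ has density $p_S$. Probability and expectation for a clean sample of size $N$ from $P_S$ are written $\Prob_S$ and $\E_S$. For a sample $x=(x_1,\dots,x_N)$ and a set $A$, let $F_x(A)$ be the fraction of the $x_i$ that lie in $A$.

We use three textbook facts without proof. The first is Pinsker's inequality $\TV(P,Q)^2\le\KL(P\|Q)/2$, where $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The second is that laws $P,Q$ on $\R^n$ admit a coupling $(U,V)$ with $\Prob(U\ne V)=\TV(P,Q)$. The third is Chernoff's bound \cite[Theorem 1]{Hoe}: for $0<a<x<1$,
\begin{equation}\label{eq:chernoff}
\Prob(\Bin(N,a)\ge Nx)\le e^{-Nh_a(x)},\quad h_a(x)=x\log\frac xa+(1-x)\log\frac{1-x}{1-a}.
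\end{equation}

\begin{definition}[Local metric entropy]
An $r$-packing is a set whose points are at pairwise distances at least $r$. For $\delta>0$, let $M(\delta)=\mkloc(\delta,c)$ be the largest size of a $(\delta/c)$-packing contained in $K\cap B(S,\delta)$ for some $S\in K$. This is finite by comparison of volumes. We put $M(0)=1$ and call $\log M(\delta)$ the local metric entropy.
\end{definition}

\begin{definition}[Star-shaped sets]
The set $K$ is star-shaped about $S^\circ\in K$ if the contraction $S\mapsto S^\circ+\alpha(S-S^\circ)$ maps $K$ into itself for every $\alpha\in[0,1]$.
\end{definition}

\begin{definition}[Minimax error under adversarial corruption]
An $\varepsilon$-corruption of $\tilde X$ is a sample $X=\mathcal C(\tilde X)$ that differs from $\tilde X$ in at most $\varepsilon N$ positions. The minimax error is
\[
\risk=\inf_{\hat\Sigma}\sup_{\Sigma\in K}\sup_{\mathcal C}\E_\Sigma\|\hat\Sigma(\mathcal C(\tilde X))-\Sigma\|^2 .
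\]
The scheme $\mathcal C$ may be randomized. This does not change $\risk$, since the risk under a randomized scheme is an average of risks under deterministic ones.
\end{definition}

The shape of $K$ enters only through the next lemma.

\begin{lemma}\label{lem:star}
If $K$ is star-shaped with finite diameter $d$, then $M$ is non-increasing on $(0,\infty)$, and every $r\in[0,d/2]$ is the distance between two points of $K$.
\end{lemma}

\begin{proof}
Contraction by $\alpha$ multiplies all distances by $\alpha$. Applied to a local packing and its center, it gives $M(\alpha\delta)\ge M(\delta)$ for $\alpha\in(0,1]$. Applied to two points at distance at least $d/2$, it gives the second claim.
\end{proof}

\subsection{Problem Set-Up}

\paragraph*{Conditions}
Fix constants $0<c_0\le c_1$, $c\ge2$ and $\varepsilon_0<1/2$. The following are assumed throughout.
\begin{enumerate}[label=(\arabic*)]
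\item The clean observations $\tilde X_1,\dots,\tilde X_N$ are independent with law $N(0,\Sigma)$, where $\Sigma\in K$.
\item Every member of $K$ is a symmetric $n\times n$ matrix with eigenvalues in $[c_0,c_1]$.
\item The set $K$ is star-shaped. Its diameter, finite by (2), is $d$.
\item We observe an $\varepsilon$-corruption $X$ of $\tilde X$, where $0\le\varepsilon\le\varepsilon_0$.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:upper} defines the estimator and bounds its risk. Section~\ref{sec:rate} deduces the main theorem, and Section~\ref{sec:examples} applies it to sparse matrices. The lemmas of Sections~\ref{sec:lower} and~\ref{sec:upper} are proved in the two appendices.

\section{Lower Bound}\label{sec:lower}

We start with the inequality that serves both halves of the proof.

\begin{lemma}[Change of measure]\label{lem:change}
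For $S,T\in K$ we have $\KL(P_S\|P_T)\le\|S-T\|^2/(2c_0^2)$. Consequently, every bounded measurable function $f$ of the clean sample satisfies
\begin{equation}\label{eq:change}
\E_Sf\le\frac{N\|S-T\|^2}{2c_0^2}+\log\E_Te^f .
\end{equation}
\end{lemma}

Taking $f$ to be a multiple of an indicator gives the cost of sampling.

\begin{lemma}\label{lem:lower1}
If $\delta>0$ and $\log M(\delta)\ge4N\delta^2/c_0^2$, then $\risk\ge\delta^2/(20c^2)$.
\end{lemma}

A coupling gives the cost of corruption. No relation between $\varepsilon$ and $N$ is required.

\begin{lemma}\label{lem:lower2}
We have $\risk\ge\frac18\bigl(c_0\varepsilon\wedge\frac d2\bigr)^2$.
\end{lemma}

The three proofs are in Appendix~\ref{app:lower}.

\section{Upper Bound}\label{sec:upper}

We define a test between two matrices and use it to select a point of a net. We then bound the error of the test, sum the bound over the net, and apply \eqref{eq:change}.

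\subsection{Algorithm}

\begin{definition}[Scheff\'e test]
For $S,T\in K$ let
\[
A_{S,T}=\{z\in\R^n:p_T(z)\ge p_S(z)\},\qquad m_{S,T}=\frac{P_S(A_{S,T})+P_T(A_{S,T})}2 .
\]
We say that $T$ \emph{dominates} $S$ if $F_X(A_{S,T})\ge m_{S,T}$.
\end{definition}

Every matrix dominates itself. If $S\ne T$, then $A_{S,T}$ and $A_{T,S}$ cover $\R^n$ and meet in a Lebesgue null set. Their empirical frequencies thus sum to at least $1$, while $m_{S,T}+m_{T,S}=1$. Hence at least one of $S,T$ dominates the other.

\begin{algorithm}[htbp]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Tournament on a Single Net}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The set $K$, a radius $\delta>0$, and the sample $X$.
\STATE Independently of $X$, fix a maximal set $\net\subseteq K$ with pairwise distances greater than $\delta$.
\STATE For $S\in\net$, set $r_X(S)=\max\{\|S-T\|:T\in\net\text{ dominates }S\}$.
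\RETURN the first minimizer $\hat\Sigma$ of $r_X$ in a fixed ordering of $\net$.
\end{algorithmic}
\end{algorithm}

The net $\net$ in Algorithm~\ref{alg} is finite, and by maximality every point of $K$ is within $\delta$ of it. For any $S\in\net$, one of $S$ and $\hat\Sigma$ dominates the other, so
\begin{equation}\label{eq:winner}
\|\hat\Sigma-S\|\le r_X(\hat\Sigma)\vee r_X(S)=r_X(S).
\end{equation}

\subsection{Estimation error bounds}

The analysis uses three lemmas, all proved in Appendix~\ref{app:upper}. The first shows that the total variation distance grows linearly at short range and approaches $1$ at a Gaussian rate at long range.

\begin{lemma}[Separation of Gaussians]\label{lem:gauss}
Let $S,T\in K$, $\tau=\TV(P_S,P_T)$ and $u=\|S-T\|/(2c_1)$. Then
\[
\tau\ge\frac u{\pi+u}\qquad\text{and}\qquad1-\tau\le e^{-u^2/4}.
\]
\end{lemma}

The second is a binomial tail bound that can use both facts together, because it improves when the success probability is small.

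\begin{lemma}[Binomial tail]\label{lem:bin}
If $0<a<a+t<1$, then
\[
\Prob\bigl(\Bin(N,a)\ge N(a+t)\bigr)\le\exp\bigl\{-\tfrac12Nt^2\log(e/a)\bigr\}.
\]
\end{lemma}

Corruption changes an empirical frequency by at most $\varepsilon$. So, whatever the adversary does, $T$ can dominate $S$ only on the event
\[
D_{S,T}=\{F_{\tilde X}(A_{S,T})\ge m_{S,T}-\varepsilon\},
\]
which depends on the clean sample alone. Put $\sigma=50c_1/(1-2\varepsilon_0)$.

\begin{theorem}[Error of the test]\label{thm:test}
For all $S,T\in K$,
\[
\Prob_S(D_{S,T})\le\exp\bigl\{N\varepsilon^2-N\|S-T\|^2/\sigma^2\bigr\}.
\]
\end{theorem}

\begin{proof}
Let $\tau,u$ be as in Lemma~\ref{lem:gauss} and let $\gamma=1-2\varepsilon_0$, so that $\|S-T\|/\sigma=\gamma u/25$. We may assume $\gamma u/25>\varepsilon$, since otherwise the bound is at least $1$.

Put $a=P_S(A_{S,T})$ and $t=\tau/2-\varepsilon$. Since $P_T(A_{S,T})=a+\tau$, we have
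\[
\Prob_S(D_{S,T})=\Prob\bigl(\Bin(N,a)\ge N(a+t)\bigr)
\]
and $a\le1-\tau$. As $\tau>0$ and the two laws have the same null sets, also $a>0$ and $a+t<1$. Lemma~\ref{lem:gauss} gives $\varepsilon/\tau\le\varepsilon+\pi\varepsilon/u\le\varepsilon_0+\gamma/4$, and hence
\[
t=\tau\Bigl(\frac12-\frac\varepsilon\tau\Bigr)\ge\frac\gamma4\cdot\frac u{\pi+u}>0,\qquad\log\frac ea\ge1+\frac{u^2}4 .
\]
By Cauchy--Schwarz, $(\pi+u)^2\le(\pi^2+4)(1+u^2/4)$. Therefore
\[
\frac12t^2\log\frac ea\ge\frac{\gamma^2u^2}{32(\pi^2+4)}\ge\Bigl(\frac{\gamma u}{25}\Bigr)^2=\frac{\|S-T\|^2}{\sigma^2},
\]
and Lemma~\ref{lem:bin} completes the proof.
\end{proof}

The third lemma controls a sum over the entire net by the local entropy at the one scale $\delta$.

\begin{lemma}[Summing over the net]\label{lem:net}
For every $S\in\net$,
\[
\sum_{T\in\net}M(\delta)^{-2\|S-T\|^2/\delta^2}\le M(\delta).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
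Suppose that $\delta>0$ and $\log M(\delta)\le N\delta^2/(4\sigma^2)$. For every $\Sigma\in K$ and every $\varepsilon$-corruption, the output of Algorithm~\ref{alg} satisfies
\[
\E_\Sigma\|\hat\Sigma-\Sigma\|^2\le4\sigma^2\varepsilon^2+\Bigl(3+\frac{2\sigma^2}{c_0^2}\Bigr)\delta^2 .
\]
\end{theorem}

\begin{proof}
Choose $S\in\net$ with $\|S-\Sigma\|\le\delta$ and define
\[
R=\max\{\|S-T\|:T\in\net\text{ and }D_{S,T}\text{ occurs}\}.
\]
The event $D_{S,S}$ always occurs, so $R$ is a well-defined bounded function of the clean sample. We have $r_X(S)\le R$ for every corruption, and \eqref{eq:winner} gives $\|\hat\Sigma-\Sigma\|\le R+\delta$.

Let $\lambda=N/(2\sigma^2)$, so that $\lambda\ge2\delta^{-2}\log M(\delta)$. By Theorem~\ref{thm:test} and Lemma~\ref{lem:net},
\[
\E_Se^{\lambda R^2}\le\sum_{T\in\net}e^{\lambda\|S-T\|^2}\Prob_S(D_{S,T})\le e^{N\varepsilon^2}\sum_{T\in\net}e^{-\lambda\|S-T\|^2}\le e^{N\varepsilon^2}M(\delta).
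\]
Now pass from $S$ to $\Sigma$ by \eqref{eq:change} with $f=\lambda R^2$:
\[
\E_\Sigma R^2\le\frac1\lambda\Bigl(\frac{N\delta^2}{2c_0^2}+N\varepsilon^2+\log M(\delta)\Bigr)\le\frac{\sigma^2\delta^2}{c_0^2}+2\sigma^2\varepsilon^2+\frac{\delta^2}2 .
\]
The claim follows from $(R+\delta)^2\le2R^2+2\delta^2$.
\end{proof}

\section{Combined minimax rate}\label{sec:rate}

\begin{theorem}\label{thm:main}
Assume Conditions (1)--(4), fix $\Upsilon>0$, and let
\[
\delta^\star=\sup\bigl\{\delta\ge0:N\delta^2/\Upsilon^2\le\log\mkloc(\delta,c)\bigr\}.
\]
Then for all $n,N\ge1$,
\[
\risk\asymp(\varepsilon^2\vee\delta^{\star2})\wedge d^2,
\]
with constants that depend only on $c_0$, $c_1$, $c$, $\Upsilon$ and $\varepsilon_0$.
\end{theorem}

\begin{remark}
In \cite{OJN}, $\Upsilon$ is a fixed multiple of $c_1$. With this choice and $\varepsilon_0=1/32$, Theorem~\ref{thm:main} implies \eqref{eq:OJN}, because $\log(1/\varepsilon)>1$ in that range.
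\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\delta^\star$ is finite, since $M(\delta)=1$ for $\delta>cd$.

\medskip\noindent\textbf{Upper bound.}
Take any $\eta>\delta^\star$ and put $\delta=(1\vee2\sigma/\Upsilon)\eta$. By Lemma~\ref{lem:star},
\[
\log M(\delta)\le\log M(\eta)<N\eta^2/\Upsilon^2\le N\delta^2/(4\sigma^2).
\]
Theorem~\ref{thm:upper} gives $\risk\lesssim\varepsilon^2\vee\eta^2$, and we let $\eta\downarrow\delta^\star$. Also $\risk\le d^2$, because $\hat\Sigma\in K$.

\medskip\noindent\textbf{Lower bound.}
Take any $\eta>0$ with $N\eta^2/\Upsilon^2\le\log M(\eta)$ and put $\delta=(1\wedge c_0/(2\Upsilon))\eta$. By Lemma~\ref{lem:star},
\[
\log M(\delta)\ge\log M(\eta)\ge N\eta^2/\Upsilon^2\ge4N\delta^2/c_0^2 .
\]
Lemma~\ref{lem:lower1} gives $\risk\gtrsim\eta^2$, so $\risk\gtrsim\delta^{\star2}$. Together with Lemma~\ref{lem:lower2}, this yields
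\[
\risk\gtrsim\delta^{\star2}\vee(\varepsilon^2\wedge d^2)\ge(\varepsilon^2\vee\delta^{\star2})\wedge d^2 .\qedhere
\]
\end{proof}

\begin{remark}[Dependence on $c_0$]
The constant in the upper bound of \cite{OJN} does not involve $c_0$, and ours need not either. Add independent $N(0,c_1I)$ noise to each observation. The result is an $\varepsilon$-corruption of a sample from $N(0,\Sigma+c_1I)$. The set $K+c_1I$ is star-shaped, has the same diameter and local entropy as $K$, and has eigenvalues in $[c_1,2c_1]$. Apply the upper bound to this set and subtract $c_1I$ from the estimate. By Jensen's inequality, averaging over the added noise gives a non-randomized estimator with no larger risk.
\end{remark}

\begin{remark}[Unknown mean]\label{rem:mean}
Suppose that the clean observations have an unknown common mean, that $N\ge2$, and that $\varepsilon_0<1/6$. As in \cite{OJN}, form the differences $(X_{2i}-X_{2i-1})/\sqrt2$. They are a $3\varepsilon$-corruption of a centered sample of size $\lfloor N/2\rfloor\ge N/3$. The proof of the upper bound applies with $3\varepsilon_0$ in place of $\varepsilon_0$ and with $\delta$ multiplied by $\sqrt3$. The lower bound persists, since mean zero is a submodel. The rate is therefore unchanged.
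\end{remark}

\section{Examples}\label{sec:examples}

Sparse matrices show what is gained by dropping the sample size condition.

\begin{corollary}
Let $s\in\{1,\dots,n\}$, and let $K$ consist of the symmetric matrices with eigenvalues in $[c_0,c_1]$ and at most $s$ nonzero entries in each row. For every $N\ge1$,
\[
\frac1n\risk\lesssim\frac{\varepsilon^2}n\vee\frac{s\log(en/s)}N .
\]
\end{corollary}

\begin{proof}
The diagonal entries of a member of $K$ are positive. Contracting toward $c_0I$ thus creates no new nonzero entries, and it keeps the eigenvalues in $[c_0,c_1]$. Hence $K$ is star-shaped. It lies in a union of $\binom{n^2}{ns}\le(en/s)^{ns}$ subspaces of dimension $ns$. Comparing volumes in each subspace gives $M(\delta)\le(en/s)^{ns}(1+2c)^{ns}$, so $\delta^{\star2}\lesssim ns\log(en/s)/N$. Now apply Theorem~\ref{thm:main}.
\end{proof}

The case $q=0$ of \cite[Corollary 5.1]{OJN} treats this class for $N\gtrsim n^2$, with $\varepsilon^2\log^2(1/\varepsilon)$ in place of $\varepsilon^2$. The bound above also covers the high-dimensional range $s\log(en/s)\ll N\ll n$.

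\section{Conclusions and Future Work}

One Scheff\'e tournament attains the minimax Frobenius rate over every star-shaped class with eigenvalues in $[c_0,c_1]$, at every sample size. It uses the upper bound $\varepsilon_0$ but not the actual corruption level. Like the estimator of \cite{OJN}, it is not computationally efficient. Our constants deteriorate as $\varepsilon_0\uparrow1/2$. We have not determined the correct behavior in that limit, which is known for Gaussian means \cite{PengN}.

\subsection*{AI usage disclosure}
The proofs and text of this paper were produced by an AI system, Claude.

\begin{thebibliography}{99}

\bibitem{OJN} S. Ozminkowski, H. Jiang, and M. Neykov, ``Statistical guarantees for covariance estimation with adversarial corruption under constraints,'' arXiv:2610.10840, 2026.

\bibitem{LM} G. Lugosi and S. Mendelson, ``Robust multivariate mean estimation: The optimality of trimmed mean,'' \emph{Ann. Statist.}, vol. 49, pp. 393--410, 2021.

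\bibitem{Ney} M. Neykov, ``On the minimax rate of the Gaussian sequence model under bounded convex constraints,'' \emph{IEEE Trans. Inform. Theory}, vol. 69, pp. 1244--1260, 2023.

\bibitem{PN} A. Prasadan and M. Neykov, ``Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints,'' \emph{Ann. Statist.}, vol. 54, pp. 490--515, 2026.

\bibitem{PengN} T. Peng and M. Neykov, ``Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints,'' arXiv:2610.36283, 2026.

\bibitem{Ham} A. Hammami, ``Minimax robust mean estimation under anisotropic Gaussian noise and star-shaped constraints,'' arXiv:2612.01712, 2026.

\bibitem{CGR18} M. Chen, C. Gao, and Z. Ren, ``Robust covariance and scatter matrix estimation under Huber's contamination model,'' \emph{Ann. Statist.}, vol. 46, pp. 1932--1960, 2018.

\bibitem{DKKLMS} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, ``Robustly learning a Gaussian: Getting optimal error, efficiently,'' in \emph{Proc. SODA}, 2018, pp. 2683--2702.

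\bibitem{CGR16} M. Chen, C. Gao, and Z. Ren, ``A general decision theory for Huber's $\epsilon$-contamination model,'' \emph{Electron. J. Statist.}, vol. 10, pp. 3752--3774, 2016.

\bibitem{BU} S. S. Barsov and V. V. Ul'yanov, ``Estimates of the proximity of Gaussian measures,'' \emph{Soviet Math. Dokl.}, vol. 34, pp. 462--466, 1987.

\bibitem{DMR} L. Devroye, A. Mehrabian, and T. Reddad, ``The total variation distance between high-dimensional Gaussians with the same mean,'' arXiv:1810.08693, 2018.

\bibitem{LeCam} L. Le Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Ann. Statist.}, vol. 1, pp. 38--53, 1973.

\bibitem{Bir83} L. Birg\'e, ``Approximation dans les espaces m\'etriques et th\'eorie de l'estimation,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 65, pp. 181--237, 1983.

\bibitem{Bir06} L. Birg\'e, ``Model selection via testing: An alternative to (penalized) maximum likelihood estimators,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 42, pp. 273--325, 2006.

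\bibitem{Yat} Y. G. Yatracos, ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{Ann. Statist.}, vol. 13, pp. 768--774, 1985.

\bibitem{DL} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\bibitem{KS} M. Kearns and L. Saul, ``Large deviation methods for approximate probabilistic inference,'' in \emph{Proc. UAI}, 1998, pp. 311--319.

\bibitem{BK} D. Berend and A. Kontorovich, ``On the concentration of the missing mass,'' \emph{Electron. Commun. Probab.}, vol. 18, 2013. arXiv:1210.3248.

\bibitem{Kon} A. Kontorovich, ``A homogenization principle for total variation,'' arXiv:2604.03882, 2026.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, ``Asymptotic evaluation of certain Markov process expectations for large time, I,'' \emph{Comm. Pure Appl. Math.}, vol. 28, pp. 1--47, 1975.

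\bibitem{BC} A. R. Barron and T. M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inform. Theory}, vol. 37, pp. 1034--1054, 1991.

\bibitem{Bir05} L. Birg\'e, ``A new lower bound for multiple hypothesis testing,'' \emph{IEEE Trans. Inform. Theory}, vol. 51, pp. 1611--1615, 2005.

\bibitem{GMS} S. Gerchinovitz, P. M\'enard, and G. Stoltz, ``Fano's inequality for random variables,'' \emph{Statist. Sci.}, vol. 35, pp. 178--201, 2020.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:lower} (lower bound)}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Both divergences below are nonnegative, and their log-determinant terms cancel:
\begin{align*}
\KL(P_S\|P_T)+\KL(P_T\|P_S)&=\tfrac12\tr(T^{-1}S+S^{-1}T-2I)\\
&=\tfrac12\|S^{-1/2}(S-T)T^{-1/2}\|^2\le\frac{\|S-T\|^2}{2c_0^2}.
\end{align*}
Inequality \eqref{eq:change} then follows from Jensen's inequality:
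\[
\E_Sf-N\KL(P_S\|P_T)=\E_S\log\Bigl(e^f\,\frac{\mathrm d\Prob_T}{\mathrm d\Prob_S}\Bigr)\le\log\E_Te^f .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower1}]
The hypothesis forces $M=M(\delta)\ge2$. Let $S_1,\dots,S_M$ be a $(\delta/c)$-packing in $K\cap B(T,\delta)$, where $T\in K$. Fix an estimator $\hat\Sigma$ and leave the data uncorrupted. The events $E_j=\{\|\hat\Sigma-S_j\|<\delta/(2c)\}$ are disjoint, so $\Prob_T(E_j)\le1/M$ for some $j$. Apply \eqref{eq:change} with $f=\mathbf 1_{E_j}\log M$:
\[
\Prob_{S_j}(E_j)\log M\le\frac{N\delta^2}{2c_0^2}+\log\Bigl(2-\frac1M\Bigr)\le\Bigl(\frac18+\frac23\Bigr)\log M .
\]
Here $2-1/M\le M^{2/3}$ holds because $3/2<2^{2/3}$ and $2<3^{2/3}$. Thus $\Prob_{S_j}(E_j)<4/5$, and the risk at $S_j$ is at least $\frac15\cdot\delta^2/(4c^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower2}]
We may assume $\varepsilon>0$. By Lemma~\ref{lem:star} there are $S,T\in K$ at distance $r=c_0\varepsilon\wedge d/2$. Pinsker's inequality and Lemma~\ref{lem:change} give $\TV(P_S,P_T)\le r/(2c_0)\le\varepsilon/2$. Take independent pairs $(U_i,V_i)$, $1\le i\le N$, with $U_i\sim P_S$, $V_i\sim P_T$ and $\Prob(U_i\ne V_i)\le\varepsilon/2$. By Markov's inequality, the event $G$ that $U$ and $V$ differ in at most $\varepsilon N$ positions has probability at least $1/2$.

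Under $S$, the adversary replaces the clean sample $U$ by $V$ when $G$ occurs and otherwise leaves it alone. Under $T$, the adversary leaves the clean sample $V$ alone. For any estimator, the two risks sum to at least
\[
\E\Bigl[\mathbf 1_G\bigl(\|\hat\Sigma(V)-S\|^2+\|\hat\Sigma(V)-T\|^2\bigr)\Bigr]\ge\Prob(G)\frac{r^2}2\ge\frac{r^2}4 ,
\]
so one of them is at least $r^2/8$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper} (upper bound)}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Put $W=S+T$, and let $\theta=(\theta_1,\dots,\theta_n)$ be the eigenvalues of $H=W^{-1/2}(T-S)W^{-1/2}$. Then $\|T-S\|=\|W^{1/2}HW^{1/2}\|\le2c_1\|\theta\|$, so $\|\theta\|\ge u$.

Invertible linear maps do not change $\tau$. The map $\sqrt2\,W^{-1/2}$ turns the two covariances into $I-H$ and $I+H$; in particular $|\theta_j|<1$. Rotate to diagonalize $H$, and divide the $j$th coordinate by $(1-\theta_j^2)^{1/2}$. The covariances are now diagonal, with entries $1/(1+\theta_j)$ and $1/(1-\theta_j)$. Writing $\varphi$ for the standard Gaussian density, the two densities are $\rho\varphi e^{-L}$ and $\rho\varphi e^{L}$, where
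\[
\rho=\prod_j(1-\theta_j^2)^{1/4},\qquad L(z)=\frac12\sum_j\theta_jz_j^2+\frac14\sum_j\log\frac{1-\theta_j}{1+\theta_j}.
\]
Let $Z\sim N(0,I)$. Integrating the minimum of the two densities gives the second claim:
\[
1-\tau=\rho\,\E e^{-|L(Z)|}\le\rho\le e^{-\|\theta\|^2/4}\le e^{-u^2/4}.
\]
Integrating half their absolute difference gives
\[
\tau=\rho\,\E|\sinh L(Z)|\ge(1-\tau)\,\E|L(Z)| .
\]
For the first claim it thus suffices to show that $\E|L(Z)|\ge\|\theta\|/\pi$.

Let $Z'$ be an independent copy of $Z$. The vectors $U=(Z+Z')/\sqrt2$ and $V=(Z-Z')/\sqrt2$ are independent standard Gaussians, and $L(Z)-L(Z')=\sum_j\theta_jU_jV_j$. Condition on $U$, and then apply Jensen's inequality to the Euclidean norm of $(\theta_j|U_j|)_j$. Since $\E|U_j|=\sqrt{2/\pi}$, we obtain
\[
2\,\E|L(Z)|\ge\E\Bigl|\sum_j\theta_jU_jV_j\Bigr|=\sqrt{\frac2\pi}\;\E\Bigl(\sum_j\theta_j^2U_j^2\Bigr)^{1/2}\ge\frac2\pi\|\theta\| .\qedhere
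\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bin}]
The function in \eqref{eq:chernoff} satisfies $h_a(a)=h_a'(a)=0$ and $h_a''(x)=1/(x(1-x))$. By Taylor's formula,
\[
\frac{h_a(a+t)}{t^2}=\int_0^1(1-s)\,h_a''(a+st)\,\mathrm ds .
\]
Since $h_a''\ge4$, the integral is at least $2$. Since the integrand is at least $\frac{1-s}{a+s}\ge\frac1{a+s}-1$, the integral is also at least $\log(1/a)-1$. The average of these two bounds is $\frac12\log(e/a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Write $M=M(\delta)$ and $b(r)=\max_{T\in\net}|\net\cap B(T,r)|$, so that $b(\delta)=1$. Let $r\ge\delta$ and $T\in\net$. A maximal $(r/c)$-packing in $\net\cap B(T,r)$ has at most $M(r)\le M$ points. Since $c\ge2$, the balls of radius $r/2$ about these points cover $\net\cap B(T,r)$. Hence $b(r)\le Mb(r/2)$, and $b(2^k\delta)\le M^k$ for all integers $k\ge0$.

If $M=1$, it follows that $\net=\{S\}$, and the sum equals $1$. Otherwise list the points of $\net$ in order of their distances $0=r_1<r_2\le r_3\le\cdots$ from $S$. For $j\ge2$, choose $k\ge1$ with $2^{k-1}\delta<r_j\le2^k\delta$. Since $k\le4^{k-1}$,
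\[
j\le b(r_j)\le M^k\le M^{r_j^2/\delta^2}.
\]
The sum is therefore at most $\sum_{j\ge1}j^{-2}<2\le M$.
\end{proof}

\end{document}
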